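# Hardness Results and Approximation Algorithms for Edge-Disjoint Paths with Congestion in Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the edge-disjoint paths problem (EDP) in directed networks with $m$ arcs, and its relaxation in which each arc may carry a constant number $c$ of paths. Guruswami, Khanna, Rajaraman, Shepherd and Yannakakis proved that it is NP-hard to connect a $1/m^{1/2-\epsilon}$ fraction of the terminal pairs disjointly, even when all of them can be so connected. We show that their statement holds in acyclic networks, and we extend it, with an explicit exponent, to every constant congestion. Let $\gamma_c=\lfloor 5c/2\rfloor+1$. Unless NP = ZPP, no polynomial-time algorithm routes a $1/m^{1/\gamma_c-\epsilon}$ fraction of the pairs with congestion $c$, even in acyclic networks where all pairs can be connected disjointly. The previous hardness exponent was $\Omega(1/c)$, and the previous integrality gap had exponent $1/(3c+O(1))$. Under the same assumption we obtain hardness $L^{1/c-\epsilon}$ in acyclic networks of depth $L$, and this exponent is optimal for every $c$. For acyclic networks in which each pair has a unique path, we also give a randomized $O(m^{1/(2c+1)})$-approximation.

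**Keywords:** acyclic digraphs, congestion, edge-disjoint paths, hardness of approximation, integrality gap, multicommodity flow.

## 1 Introduction

An instance of the *edge-disjoint paths* problem (EDP) consists of a directed graph with $m$ arcs and $k$ terminal pairs $(s_i,t_i)$. One seeks to join as many pairs as possible by paths that share no arc. The main theorem of Guruswami et al. [8] says that, for every $\epsilon>0$, it is NP-hard to tell whether all $k$ pairs can be joined or at most $k/m^{1/2-\epsilon}$ of them. Since EDP has an $O(\sqrt m)$-approximation [11], the exponent cannot be raised. The proof, however, needs directed cycles, and it gives nothing once two paths may share an arc. This paper removes both restrictions.

**Routing with Congestion:** A *routing* chooses some of the pairs and one path for each. It has *congestion* $c$ if no arc lies on more than $c$ of its paths. We write $\mathrm{OPT}_c$ for the largest size of such a routing, and treat $c$ as a constant throughout. A hardness result has *perfect completeness* if its yes-instances satisfy $\mathrm{OPT}_1=k$, as in [8].

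**Acyclic Instances:** The *depth* $L$ of an acyclic network is the number of arcs on its longest directed path. A *unique-path instance* is an acyclic instance in which each pair is joined by exactly one path.

### 1.1 Overview of the Results

**Congestion $c$:** The closest earlier work is that of Chuzhoy, Guruswami, Khanna and Talwar [4]. They prove $m^{\Omega(1/c)}$-hardness under randomized reductions, either with perfect completeness or with unique paths. Their exponent at $c=1$ is $1/26$ (see [3]). They also construct an integrality gap with exponent $1/(3c+O(1))$. Their results allow $c$ to grow with $m$, which ours do not. Randomized rounding gives ratios $O(m^{1/(c+1)})$ and $O(L^{1/c})$ [1, 13].

Our main result, Theorem 2, assumes NP ≠ ZPP. It gives hardness
$$m^{1/\gamma_c-\epsilon},\qquad \gamma_c=\lfloor 5c/2\rfloor+1,$$
with perfect completeness on acyclic networks. The exponent is $1/6$ for congestion two and $1/8$ for congestion three. The same instances give hardness $L^{1/c-\epsilon}$, which determines the approximability in terms of depth for every $c$. Theorem 3 gives the exponent $1/\gamma_c$ for unique-path instances, and also unconditionally for the integrality gap. Thus the hardness exponent we prove exceeds the previously known integrality gap exponent.

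**Congestion one:** Chalermsook, Laekhanukit and Nanongkai [3] proved $m^{1/2-\epsilon}$-hardness on acyclic networks, but their yes-instances route only an $m^{-\epsilon}$ fraction of the pairs. Theorem 1 adds perfect completeness, and so contains the theorem of [8]. This is a short addition to the reduction of [3].

**Algorithms:** Theorem 4 gives a randomized $O(m^{1/(2c+1)})$-approximation on unique-path instances. On this class it matches our hardness exponent for $c=1$, and is within a factor $5/4$ of it for every $c$.

REMARK: For $c\ge2$ we do not determine the optimal exponent of $m$. For general networks it lies between $1/\gamma_c$ and $1/(c+1)$, assuming that NP has no randomized polynomial-time algorithms.

### 1.2 Organization

Section 2 collects the linear program and the tools we cite. Section 3 treats congestion one. Section 4 contains the main construction and its analysis. Section 5 gives the algorithms.

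## 2 LP Formulation and Basic Tools

**LP Formulation:** Give each terminal path $P$ a weight $x_P\ge0$, so that every pair and every arc has total weight at most 1. Let $LP$ be the maximum of $\sum_P x_P$. Then $\mathrm{OPT}_c\le c\cdot LP$.

**The Source Problem:** Write $[M]=\{1,\dots,M\}$. Our reductions start from a graph $H$ on $[M]$ with chromatic number $\chi$ and independence number $\alpha$.

**Fact 2.1** (Feige and Kilian [6], derandomized by Zuckerman [14]) *For every $\eta>0$, it is NP-hard to distinguish $\chi\le M^\eta$ from $\alpha\le M^\eta$.*

Fix an integer $h$. Call $H$ a *yes-graph* if $\chi^h\le M$, and a *no-graph* if $(\alpha+1)^{ch}\le M$. Taking $\eta=1/(2ch)$ shows that these are NP-hard to distinguish. We always assume that $M$ is large in terms of the fixed constants.

A *label* is an element of $[M]^h$. For a yes-graph, the labels split into at most $M$ *classes* of the form $I_1\times\dots\times I_h$, with every $I_j$ independent in $H$.

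We describe our networks with congestion measured at vertices. Replacing every vertex by an arc then yields an arc instance with the same optima. This preserves acyclicity and uniqueness of paths, and changes the size and depth by a constant factor.

**Proposition 2.1** *An acyclic instance can be transformed into an acyclic instance with $k$ pairs, $M(m+2k)$ arcs and depth at most $L+2$, such that:*

1. *$\mathrm{OPT}_c$ grows by a factor of at most $M$;*
2. *if the original pairs split into at most $M$ disjointly routable sets, then the new instance has $\mathrm{OPT}_1=k$.*

**Proof:** Take $M$ copies of the network. Join a new source for pair $i$ to all copies of $s_i$, and join all copies of $t_i$ to a new sink. Every terminal path uses a single copy, which gives the first statement. For the second, route each set in its own copy. ∎

**Deviation Bounds:** We use the following two inequalities.

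**Proposition 2.2** (Chernoff) *If $Z$ is a sum of independent indicators with mean $\mu$, then $\Pr[Z<\mu/2]\le e^{-\mu/8}$, and $\Pr[Z\ge2\mu+t]\le2^{-t}$ for $t\ge0$.*

**Proposition 2.3** (Suen's inequality, in the form of Janson [10]) *Let $\sim$ be a graph on a finite family of indicators $I_s$, such that any two disjoint subfamilies with no edge between them are independent. Put*
$$\mu=\sum_s E[I_s],\qquad \Delta=\sum_s\sum_{s'\sim s}E[I_sI_{s'}],\qquad \delta=\max_s\sum_{s'\sim s}E[I_{s'}].$$
*Then $\Pr[\sum_s I_s=0]\le\exp(-\min\{\mu^2/(8\Delta),\ \mu/(6\delta),\ \mu/2\})$.*

All our union bounds have the same form. If each nonempty subset $S$ of a universe of size $M^{O(1)}$ fails with probability at most $e^{-M|S|}$, then with probability $1-o(1)$ none fails.

## 3 Hardness of EDP on Acyclic Digraphs

**Theorem 1** *For every $\epsilon>0$, it is NP-hard to distinguish acyclic instances with $\mathrm{OPT}_1=k$ from acyclic instances with $\mathrm{OPT}_1\le k/m^{1/2-\epsilon}$.*

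**Remark:** The network below and the form of the recurrence in Claim 1 come from [3], where the network is credited to Chuzhoy. We include a full proof.

**Proof of Theorem 1:** Number the labels $1,\dots,N=M^h$ lexicographically. Two labels *clash* if their entries in the first coordinate where they differ are adjacent in $H$.

The network $G_h$ has cells $(i,j)$ for $1\le j\le i\le N$. Row $i$ is a path from $s_i$ rightward through the cells $(i,1),\dots,(i,i)$. Column $j$ is a path downward through $(j,j),\dots,(N,j)$ to $t_j$. In cell $(i,j)$ the row and the column share a vertex if $i=j$ or if $i$ and $j$ clash. Otherwise they use different vertices.

Route pair $i$ along row $i$ and then column $i$. No two labels of a class clash, so for a yes-graph each class is routed disjointly.

A *crossing family* is a sequence of vertex-disjoint paths $P_1,\dots,P_f$, where $P_l$ runs from $s_{i_l}$ to $t_{j_l}$, $j_l\le i_l$, and both $(i_l)$ and $(j_l)$ are increasing. Every disjoint routing is a crossing family. Let $f_h$ be the largest size of one, so that $f_0=1$.

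**Claim 1** $f_h\le\alpha f_{h-1}+M^2$.

**Proof:** Divide the rows and columns into $M$ bands according to their first coordinate. This divides the cells into boxes. Each diagonal box is a copy of $G_{h-1}$ without its terminals. Box $(u,v)$, for $v<u$, is a planar grid if $uv\in E(H)$. Otherwise its rows and columns are disjoint.

For each side of a box, list the indices of the paths crossing it. Read vertical sides from top to bottom and horizontal sides from right to left. In a box with disjoint rows and columns, opposite sides have equal lists. In a grid, planarity implies that the top list followed by the left list equals the right list followed by the bottom list.

First keep only the $f'$ paths that avoid all diagonal boxes. A *descent* is a pair of consecutive list entries in decreasing order. The lists on the left boundary have no descents, while the $M$ lists on the bottom boundary have at least $f'-M$ in total. The two outgoing lists of a box have at most one more descent than its two incoming lists. Hence $f'\le M+\binom M2\le M^2$.

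Now suppose that $P_l$ visits a cell $(i,j)$ of diagonal box $u$. Then $j\le j_l\le i_l\le i$. So $P_l$ stays in row band $u$ before this box, and in column band $u$ after it. The paths visiting this box therefore keep their relative order outside it. Their entry rows are at least $i_l$ and their exit columns at most $j_l$, so inside it they form a crossing family of $G_{h-1}$. There are thus at most $f_{h-1}$ of them.

Finally, if diagonal boxes $v<u$ are both visited, then one path crosses box $(u,v)$ horizontally and another crosses it vertically. This is impossible in a grid, so the visited diagonal boxes form an independent set of $H$. ∎

For a no-graph, Claim 1 gives $f_h\le(h+1)M^2\alpha^h\le M^4$. After Proposition 2.1 we have $k=M^h$ and $m=O(M^{2h+1})$. A yes-graph gives $\mathrm{OPT}_1=k$, and a no-graph gives $\mathrm{OPT}_1\le M^5$. Taking $h$ large proves the theorem. ∎

## 4 EDP with Congestion

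### 4.1 Hardness of Approximation

**Theorem 2** *Fix an integer $c\ge1$ and $\epsilon>0$. Unless NP = ZPP, no polynomial-time algorithm distinguishes acyclic instances with $\mathrm{OPT}_1=k$ from acyclic instances with*
$$\mathrm{OPT}_c\le \frac{k}{\max\{m^{1/\gamma_c-\epsilon},\ L^{1/c-\epsilon}\}}.$$

**Theorem 3** *Fix an integer $c\ge1$ and $\epsilon>0$.*

1. *Unless NP = ZPP, no polynomial-time algorithm routes $\mathrm{OPT}_1/m^{1/\gamma_c-\epsilon}$ pairs with congestion $c$ on every unique-path instance.*
2. *There are arbitrarily large unique-path instances with $LP/\mathrm{OPT}_c\ge m^{1/\gamma_c-\epsilon}$.*

Both theorems follow from one reduction.

**Proposition 4.1** *Fix $c\ge1$ and $g\ge2$, and put $h=g^2$ and $D=M^h$. A randomized polynomial-time algorithm maps $H$ to a unique-path instance with the following properties.*

1. *We have $m\le D^{\gamma_c}M^{O(g)}$ and $L\le D^cM^{O(1)}$, where the constants in the exponents depend only on $c$. Every arc is on at most $c+1$ terminal paths.*
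2. *If $H$ is a yes-graph, the pairs always split into at most $M$ disjointly routable sets.*
3. *If $H$ is a no-graph, then $\mathrm{OPT}_c<kM^6/D$ with probability $1-o(1)$.*

**Proof of Theorems 2 and 3:** Choose $g$ so large that the gap $D/M^7=M^{g^2-7}$ exceeds both $m^{1/\gamma_c-\epsilon}$ and $L^{1/c-\epsilon}$, even after Proposition 2.1 is applied.

Applying that proposition gives the two cases of Theorem 2. Without it, a yes-graph gives $\mathrm{OPT}_1\ge k/M$, which suffices for Theorem 3(1). The reduction errs only on no-graphs. So either algorithm would place NP in coRP, and this implies NP = ZPP.

For Theorem 3(2), take $H=K_M$. It is a no-graph, while giving every path weight $1/(c+1)$ shows that $LP\ge k/(c+1)$. ∎

The rest of this section proves Proposition 4.1. The idea is as follows. To obtain a gap of about $D$, a path must have about $D^c$ opportunities to meet $c$ others. In a planar grid, which has only two directions, the size is the square of the path length. With more directions we use a three-dimensional lattice, where the size is the cube. We combine the two so that the cube is paid on only about half of the exponent. The resulting *junction* has $c+1$ types of paths, and paths of one type never meet. An outer network, costing one more factor of about $D$, keeps reassigning the types at random.

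Paths are forced by convexity, a device that goes back to Behrend [2] and was applied to networks in [9, 5]. Random conflicts between forced paths also underlie [4]. For $v\in\mathbb Z^n$ define
$$\mathbf d(v)=(1,v,|v|^2),\qquad \phi_v(t,y,z)=|v|^2t-2\langle v,y\rangle+z .$$
Since $\phi_v(\mathbf d(v'))=|v-v'|^2$, we have the following.

**Fact 4.1** *Along a walk with steps of the form $\mathbf d(v')$, the function $\phi_v$ never decreases. It stays constant only if every step is $\mathbf d(v)$.*

### 4.2 The Junction

Put
$$q=c+1,\quad a=\lfloor c/2\rfloor+1,\quad b=\lceil c/2\rceil,\quad \lambda=D^{a-1},\quad W=D^b,\quad B=\lambda^2W/D .$$
Then $a+b=q$, $a\ge b$, $\lambda W=D^c$ and $\lambda^3W^2=D^{\gamma_c-1}$.

At every point of $[\lambda]^3$ place a directed $W\times W$ grid, whose arcs lead to the next row or the next column. The grid vertices are called *sites*.

For a *type* $\tau\in[q]$, a *$\tau$-line* is a nonempty intersection of $[\lambda]^3$ with a translate of $\mathbb Z\,\mathbf d(\tau)$, where $\mathbf d(\tau)=(1,\tau,\tau^2)$. Counting first points shows that there are at most $(1+\tau+\tau^2)\lambda^2\le3q^2\lambda^2$ of them.

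For each $\tau$-line and each $w\in[W]$ we create a *$\tau$-wire*. If $\tau\le a$, it traverses row $w$ of every grid along the line, in order. If $\tau>a$, it traverses column $w$ instead. We add arcs joining its consecutive rows or columns, and give it its own entry vertex and exit vertex.

Every site lies on exactly one wire of each type, and wires of the same type are disjoint. The junction is acyclic, with size $O(D^{\gamma_c-1})$ and depth $O(D^c)$.

Order the $\tau$-lines by $\phi_\tau$, breaking ties arbitrarily. Order the $\tau$-wires by their line and then by $w$.

**Claim 2** *Suppose that a path leads from the entry of a $\tau$-wire $P$ to the exit of a $\tau$-wire $P'$. Then $P\le P'$. If $P=P'$, the path is $P$ itself.*

**Proof:** The grids visited form a walk to which Fact 4.1 applies. If $\phi_\tau$ increases, then $P<P'$. Otherwise the path stays on one $\tau$-line and moves between grids only along $\tau$-wires.

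Suppose that $\tau\le a$. Then the row number never decreases, so $P\le P'$. If the row number stays constant, the path is $P$. The case $\tau>a$ is the same with columns. ∎

For three types, this monotonicity is a relaxed form of the condition in Stein's tripod packing problem; see [7].

Divide the wires of each type into *blocks* of $D$ consecutive wires. Each type has at most $3q^2B$ blocks.

**Claim 3** *Discard any set of at most $B/2$ blocks. From each remaining block choose one wire, uniformly and independently. With probability at least $1-e^{-B/(32q)}$, some site lies on $q$ chosen wires.*

**Proof:** A block covers at most $D\lambda W$ sites. The discarded blocks therefore cover at most half of the $\lambda^3W^2$ sites. For each other site $s$, let $I_s$ indicate that its $q$ wires are all chosen. Write $s\sim s'$ if some block covers both sites. In the notation of Proposition 2.3,
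$$\mu\ge\tfrac12\lambda^3W^2D^{-q}=B/2,\qquad \delta\le qD\lambda W\cdot D^{-q}=q .$$

Condition on $I_s=1$, and let $s'\sim s$. If $s$ and $s'$ use different wires of a common block, then $I_{s'}=0$. Otherwise they share $j\ge1$ wires, and $I_{s'}=1$ with probability $D^{j-q}$. There are three cases.

- The sites are in the same row of a grid. Then $j=a$, and such $s'$ contribute at most $WD^{-b}=1$ in total.
- The sites are in the same column of a grid. Then $j=b$, and the contribution is at most $WD^{-a}\le1$.
- The sites are in different grids. Lines of different types meet at most once, so $j=1$. The contribution is at most $q\lambda WD^{-c}=q$.

Hence $\Delta\le(q+2)\mu\le2q\mu$. Proposition 2.3 bounds the failure probability by $e^{-\mu/(16q)}$. ∎

Since $B$ is a power of $M$, we can define an integer $r\ge1$ by $M^r=MB$. As $M\ge3q^2$, we can name the blocks of each type, in increasing order, by the lexicographically first elements of $[M]^r$.

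### 4.3 The Network

**Tracks and Demands:** Put $T=M^{q+10}$ and $K=M^g$. Since $K^g=D$, we can fix a bijection $\theta\mapsto v_\theta$ from the labels to $[K]^g$. Let
$$Y=[TK]^g\times[gTK^2],\qquad X=[T]\times[2TK]^g\times[2gTK^2].$$
Then $|X|=2^{g+1}T|Y|$ and $|Y|=gT^{g+1}K^2D$.

For $y\in Y$ and a label $\theta$, the *track* $(y,\theta)$ consists of the points $(0,y)+t\,\mathbf d(v_\theta)\in X$ for $t\in[T]$. Different tracks through a point have different labels.

A *demand* is a pair $(\ell,i)$, where $\ell$ is a track and $i\in[M]^r$. Each demand will be one terminal pair, so $k=D|Y|M^r$.

**Random Choices:** Place a junction at each point $x\in X$. Make the following choices independently and uniformly.

1. *Types.* At each $x$ choose $j\in[h]$ and $(\omega_1,\dots,\omega_q)\in[M]^q$. If the $\omega_\tau$ are distinct and pairwise adjacent in $H$, then a track through $x$ with label $\theta$ has *type $\tau$ at $x$* when $\theta_j=\omega_\tau$. In all other cases it has no type at $x$.

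2. *Shifts.* For each $x$, each track $\ell$ through $x$, each $j\in[r]$ and each $(i_1,\dots,i_{j-1})$, choose a shift $\xi(x,\ell,i_1,\dots,i_{j-1})\in\{-M+1,\dots,M\}$. The *address* of $(\ell,i)$ at $x$ is the vector $p$ with
$$p_j=i_j+\xi(x,\ell,i_1,\dots,i_{j-1}).$$
For fixed $x$ and $\ell$, the map $i\mapsto p$ is strictly increasing in lexicographic order.

3. *Placements.* For each block of each junction, choose a bijection from the $D$ labels to its $D$ wires.

Suppose that $\ell$ has type $\tau$ at $x$, and that the address of $(\ell,i)$ at $x$ names a block of type $\tau$. Then we say that the demand *reaches* this block, and we assign it the wire that corresponds to the label of $\ell$. A wire determines the label, hence the track, and then $i$. So no wire is assigned twice.

**Arcs:** Each demand has private vertices $u_0,\dots,u_T$, with source $u_0$ and sink $u_T$. If it is assigned a wire at the $t$-th point of its track, we join $u_{t-1}$ to the entry of that wire and join the exit to $u_t$. Otherwise we add the arc $(u_{t-1},u_t)$. The resulting network is acyclic, and each demand has an evident *canonical path*.

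**Claim 4** *The canonical path is the only path from the source of a demand to its sink.*

**Proof:** Consider a path for $(\ell,i)$. For each $t=0,\dots,T$ it visits the vertex $u_t$ of exactly one demand $(\ell^t,i^t)$. The first and last of these demands are $(\ell,i)$.

The tracks $\ell^{t-1}$ and $\ell^t$ have the same $t$-th point $x_t$. For $t<T$, the step $x_{t+1}-x_t$ is the direction of $\ell^t$. Both $x_1$ and $x_T$ lie on $\ell$, so Fact 4.1 forces $\ell^t=\ell$ for every $t$.

The path therefore enters and leaves each junction on wires of the same type. Claim 2 and the monotonicity of addresses give $i^0\le i^1\le\dots\le i^T=i^0$. All these indices are thus equal, and Claim 2 shows that the path follows the assigned wires. ∎

We can now check the first two parts of Proposition 4.1. We have $k=|Y|M\lambda^2W\le|Y|D^{\gamma_c-1}$. The network therefore has size
$$O(T|Y|D^{\gamma_c-1})=O(T^{g+2}M^{2g}D^{\gamma_c})\le D^{\gamma_c}M^{O(g)},$$
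and depth $O(TD^c)$. Every vertex is on at most $q$ canonical paths.

Next consider the demands with labels in one class $I_1\times\dots\times I_h$. At any point, the independent set $I_j$ contains at most one vertex of the chosen clique. So these demands use wires of a single type there, and their canonical paths are disjoint.

### 4.4 Analysis of No-Graphs

Let $H$ be a no-graph. We must show that, with probability $1-o(1)$, every set of at least $kM^6/D$ demands has $q$ canonical paths through one site.

A direct union bound fails, because the types and the early shifts contain too little randomness. We therefore expose the choices in stages. At each stage the union bound runs only over a coarse description of the set.

For a set $S$ of demands and $0\le j\le r$, let $S_j$ be the set of its *prefixes* $(\ell,i_1,\dots,i_j)$. Thus $S_0$ is a set of tracks and $S_r=S$. Call $S$ *regular*, with degrees $\beta_1,\dots,\beta_r\in[M]$, if every element of $S_{j-1}$ extends to exactly $\beta_j$ elements of $S_j$. For such a set put
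$$\sigma_j=M\prod_{l=j+1}^{r}\frac{4M}{\beta_l}.$$
Then $\sigma_j\ge\sigma_r=M$, $\sigma_0\ge4M$, and $\sigma_{j-1}\beta_j=4M\sigma_j$.

For a set $U$ of tracks, let $X(U,\sigma)$ be the set of points at which $U$ has at least $\sigma$ tracks of each of the $q$ types. For a nonempty regular set $S$, write $X_S=X(S_0,\sigma_0)$. Call $S$ *critical* if
$$|X_S|\,\sigma_0\ge M^5|S_0|.$$
This property depends only on the types. Multiplying by $\beta_1\cdots\beta_j$ shows that a critical set satisfies
$$|X_S|\,(4M)^j\sigma_j\ge M^5|S_j|\qquad(0\le j\le r).\tag{1}$$

For a set $U$ of tracks, let $n(U)$ be the number of points that lie on at least $M^4$ tracks of $U$.

**Claim 5** *With probability $1-o(1)$ over the types, every nonempty $U$ with $n(U)\ge M^{q+2}|U|$ satisfies $|X(U,M^2)|\ge n(U)/M^{q+1}$.*

**Proof:** Fix $U$ and a point counted by $n(U)$. Let $\Theta$ be the set of labels of the tracks of $U$ through this point. Call a vertex $\omega$ *popular* for coordinate $j$ if at least $|\Theta|/(2hM)$ labels in $\Theta$ have $\theta_j=\omega$. This threshold is at least $M^2$.

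At least half of the labels in $\Theta$ have only popular entries, and $|\Theta|/2>M\ge(\alpha+1)^{ch}$. So some coordinate has at least $(\alpha+1)^c$ popular vertices. By the Ramsey bound $R(c+1,\alpha+1)\le\binom{c+\alpha}{c}\le(\alpha+1)^c$, these contain a $q$-clique.

The point chooses this coordinate and this clique with probability at least $1/(hM^q)$, and it then belongs to $X(U,M^2)$. Different points choose independently. By Proposition 2.2, $U$ fails with probability at most
$$\exp\bigl(-n(U)/(8hM^q)\bigr)\le e^{-M|U|}.$$
Take the union bound over $U$. ∎

**Claim 6** *If the conclusion of Claim 5 holds, then every set of at least $kM^6/D$ demands contains a critical set.*

**Proof:** We first pass to a regular subset. For $j=r,\dots,1$, group the prefixes with $j-1$ digits by the largest power of two not exceeding their number of extensions. Keep the group containing the most demands, and trim each of its prefixes to exactly that many extensions. The total loss is a factor of at most $(2+2\log_2M)^r\le M$.

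We obtain a regular set $S$ with $|S|\ge M^5|Y|M^r$. Its set of tracks $U=S_0$ satisfies
$$|U|\ge M^5|Y|\prod_j(M/\beta_j)=M^4|Y|\sigma_0/4^r .$$

There are $T|U|$ incidences between $U$ and $X$. Points on fewer than $M^3\sigma_0$ tracks of $U$ account for at most $2^{g+1}T|Y|M^3\sigma_0\le T|U|/2$ of them. No point lies on more than $D$ tracks. Grouping the other points dyadically by degree, we find a number $d$ with $M^3\sigma_0\le d\le|U|$ such that
$$\text{at least }\ \frac{T|U|}{Md}\ \text{ points lie on at least $d$ tracks of }U.\tag{2}$$

We now sample from $U$ twice. Let $\mathcal F$ consist of $U$, the sets of tracks of $U$ through a given point, and the sets of tracks of $U$ of a given type at a given point. There are $M^{O(1)}$ such sets. By Proposition 2.2, for every $\rho\in(0,1]$ there exists $U'\subseteq U$ with
$$\rho|F|/2-M\le|F\cap U'|\le2\rho|F|+M\qquad\text{for all }F\in\mathcal F.\tag{3}$$

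Let $U_1$ be such a sample for $\rho=4M^4/d\le1$. Then $|U_1|\le12M^4|U|/d$, and each point in (2) lies on at least $M^4$ tracks of $U_1$. Hence
$$n(U_1)\ge\frac{T|U|}{Md}\ge M^{q+2}|U_1|.$$
By Claim 5, the set $X'=X(U_1,M^2)$ has at least $M^8|U|/d$ points. By the upper bound in (3), at each of these points $U$ has at least $d/(12M^2)$ tracks of every type.

Let $U_2$ be a sample for $\rho=48M^2\sigma_0/d\le1$. Then $|U_2|\le144M^2\sigma_0|U|/d$. At each point of $X'$, the set $U_2$ has at least $2\sigma_0-M\ge\sigma_0$ tracks of every type. Therefore
$$|X(U_2,\sigma_0)|\,\sigma_0\ge M^8\sigma_0|U|/d\ge M^5|U_2|.$$
The demands of $S$ whose tracks are in $U_2$ form a nonempty regular set with the same degrees as $S$. This set is critical. ∎

**Claim 7** *Fix the types. With probability $1-o(1)$ over the shifts, every critical set $S$ has the following property. At half or more of the points of $X_S$, all but at most $B/2$ blocks are reached by a demand of $S$.*

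**Proof:** A *$j$-cell* is a triple $(x,\tau,p)$ with $x\in X_S$, $\tau\in[q]$ and $p\in[M]^j$. Its *members* are the prefixes in $S_j$ whose track has type $\tau$ at $x$ and whose first $j$ address digits at $x$ form $p$. A $j$-cell is *full* if it has at least $\sigma_j$ members. All 0-cells are full.

A $(j-1)$-cell has $M$ children, obtained by appending a digit to $p$. It is *broken* if it is full and one of its children is not.

Fix $j$, the degrees and $S_j$. These determine $X_S$ and $S_0,\dots,S_{j-1}$. Condition on the shifts for the first $j-1$ digits, and consider a child of a full $(j-1)$-cell. Each member of the parent supplies a member of the child with probability exactly $\beta_j/(2M)$, independently of the others. The expected number supplied is at least $2\sigma_j$. So the parent is broken with probability at most $Me^{-\sigma_j/4}$. Different parents use different shifts, so they break independently.

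There are $N=q|X_S|M^{j-1}$ parents. Put $z=\lceil N/M^2\rceil$. The probability that at least $z$ of them break is at most
$$\binom Nz\bigl(Me^{-\sigma_j/4}\bigr)^z\le\bigl(eM^3e^{-\sigma_j/4}\bigr)^z\le\exp\Bigl(-\frac{N\sigma_j}{8M^2}\Bigr)\le e^{-M|S_j|}.$$
Here we used $\sigma_j\ge M$, and then (1), which gives $N\sigma_j\ge M^4|S_j|/4^j$. Take the union bound over $j$, the $M^r$ degree sequences and the sets $S_j$.

With probability $1-o(1)$, then, for every critical set at most a $1/M^2$ fraction of the cells break at each level. Thus at most an $r/M^2$ fraction of the $r$-cells are not full. Each point has $qMB$ such cells. By Markov's inequality, at half or more of the points at most $2rqB/M\le B/2$ of them are not full. Finally, a block whose $r$-cell is full is reached by $S$. ∎

**Completing the Proof of Proposition 4.1:** Fix types and shifts for which Claims 5 and 7 hold, and let $S$ be critical. At each point supplied by Claim 7, select one demand of $S$ for every block that $S$ reaches. This selection does not depend on the placements. So the selected demands receive uniformly random wires, independently over blocks and points.

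By Claim 3, the probability that no site lies on $q$ of their paths is at most $\exp(-|X_S|B/(64q))$. Since $B=M^{r-1}$ and $\sigma_r=M$, inequality (1) gives
$$|X_S|B\ge M^3|S|/4^r .$$
The probability is therefore at most $e^{-M|S|}$.

A last union bound shows that, with probability $1-o(1)$, every critical set sends $q=c+1$ canonical paths through some site. By Claim 6, so does every set of at least $kM^6/D$ demands. By Claim 4 these demands have no other paths, and hence $\mathrm{OPT}_c<kM^6/D$. ∎

## 5 LP-Based Approximations

We use randomized rounding [12] followed by deletions, as in [1, 13]. Given a feasible LP solution $x$, each pair independently picks at most one path, choosing $P$ with probability $\rho x_P$. We then delete every picked path that has an arc lying on $c$ other picked paths. The surviving paths have congestion at most $c$.

Condition on any fixed paths being picked. The probability that $j$ paths of the remaining pairs contain a given arc is at most $\rho^j$. Hence a picked path $P$ is deleted with probability at most $|P|\rho^c$.

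Taking $\rho=1/(2L^{1/c})$ recovers the known $O(L^{1/c})$-approximation. This shows that the exponent of $L$ in Theorem 2 is optimal. For unique-path instances we can also improve the known dependence on $m$.

**Theorem 4** *For every fixed $c\ge1$, a randomized polynomial-time algorithm finds, on unique-path instances, a routing with congestion $c$ and expected size $\Omega(LP/m^{1/(2c+1)})$.*

**Proof:** Uniqueness and acyclicity give the following property.

> (U) A directed path whose first and last arcs lie on a terminal path $P$ is contained in $P$.

Indeed, otherwise we could splice it into $P$ and obtain a second path for the same pair. In particular, the common arcs of two terminal paths form a subpath of each.

Let $x$ be an optimal LP solution, and put $\kappa=m^{1/(2c+1)}$ and $\rho=1/(2\kappa)$. Suppose first that the paths with at most $\kappa^c$ arcs carry half of the weight. Rounding only these paths gives expected size at least $LP/(8\kappa)$. We may therefore assume that the longer paths carry half of the weight, and so
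$$LP\le2m/\kappa^c=2\kappa^{c+1}.$$

Let $w(P)$ be the total weight of the paths of other pairs that share an arc with $P$.

*Case 1: $w(P)\le\kappa^c$ for every $P$.* If $P,Q_1,\dots,Q_c$ have a common arc, then their first common arc is the first arc of $P\cap Q_j$ for some $j$. Summing over the choices for this path $Q_j$, a picked path $P$ is deleted with probability at most $\rho w(P)\cdot\rho^{c-1}\le1/2$. Rounding gives expected size at least $LP/(4\kappa)$.

*Case 2: $w(P)>\kappa^c$ for some $P$.* The nonempty intersections $P\cap Q$ are intervals of $P$. The greedy algorithm for intervals finds a number $\nu$ of arc-disjoint ones, together with $\nu$ arcs that meet all the intervals. Each arc carries weight at most 1, so
$$\nu\ge w(P)>\kappa^c\ge LP/(2\kappa).$$

It remains to show that the corresponding $\nu$ paths are arc-disjoint. Suppose that two of them, $Q$ and $Q'$, share an arc $f$. Choose $e\in P\cap Q$ and $e'\in P\cap Q'$. The two intervals are disjoint, so each of $P,Q,Q'$ contains exactly two of the arcs $e,e',f$. Any two of these arcs lie on a common path, so by acyclicity they are linearly ordered by reachability. By (U), the path containing the first and the last also contains the middle one, a contradiction. ∎

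## References

[1] A. Baveja and A. Srinivasan. Approximation algorithms for disjoint paths and related routing and packing problems. *Mathematics of Operations Research*, 25 (2000).

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32 (1946).

[3] P. Chalermsook, B. Laekhanukit and D. Nanongkai. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. *Proceedings of FOCS*, 2014. arXiv:1408.0828.

[4] J. Chuzhoy, V. Guruswami, S. Khanna and K. Talwar. Hardness of routing with congestion in directed graphs. *Proceedings of STOC*, 2007. See also ECCC reports TR06-109 and TR06-141.

[5] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, 20 (2006).

[6] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57 (1998).

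[7] W. T. Gowers and J. Long. The length of an $s$-increasing sequence of $r$-tuples. *Combinatorics, Probability and Computing*, 30 (2021).

[8] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd and M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *Journal of Computer and System Sciences*, 67 (2003), pp. 473–496.

[9] W. Hesse. Directed graphs requiring large numbers of shortcuts. *Proceedings of SODA*, 2003.

[10] S. Janson. New versions of Suen's correlation inequality. *Random Structures and Algorithms*, 13 (1998).

[11] J. M. Kleinberg. *Approximation algorithms for disjoint paths problems.* PhD thesis, MIT, 1996.

[12] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7 (1987).

[13] A. Srinivasan. Improved approximations for edge-disjoint paths, unsplittable flow, and related routing problems. *Proceedings of FOCS*, 1997.

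[14] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3 (2007).
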